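\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Vr}{V_{\mathrm{ref}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TT}{\mathrm{T}}

\begin{document}

\title{Prescribed-Performance Distributed Defense of Quasi-Static DC Microgrids Against Integrator Injection Attacks of Arbitrary Growth, With Privacy for Affine Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secondary controllers for DC microgrids (MG) under exponentially unbounded false data injection (EU-FDI) attacks have aimed at ultimate boundedness. This paper removes the growth condition on the attack and lets the designer prescribe the error bound. The setting is a quasi-static resistive network with slope-restricted, time-varying loads, a strongly connected communication digraph, exact sensing and communication, and unsaturated inputs. Every integrator in the secondary layer may receive an arbitrary locally bounded injection. After a chosen start-up time, the average-voltage and current-sharing errors stay below any chosen positive $C^1$ envelope, uniformly over attacks, loads, and initial states. The control effort is at most affine in the running maximum of the attack. For affine loads, the messages reveal nothing about the initial state to an eavesdropper, and random keys conceal load profiles from a given finite-dimensional family without changing the error bound. We also show that the adaptive protocol of Zhang et al.\ does not have its claimed ultimate boundedness: on a symmetric MG, an attack bounded by $e^{\kappa t}$ produces errors that are not $O(e^{\kappa t/2})$.
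\end{abstract}

\begin{IEEEkeywords}
Attack-resilient control, DC microgrid, distributed control, FDI attack, funnel control, P-matrix, privacy.
\end{IEEEkeywords}

\section{INTRODUCTION}

The secondary layer of a DC microgrid (MG) has two tasks. It restores the average voltage that droop control lets sag, and it divides the load among the converters in proportion to their ratings. Both can be carried out by exchanging data between neighbors \cite{nasirian}. This exposes the MG to attackers who inject false data into the controllers, and to listeners who infer voltages and loads from the messages.

Resilience to unbounded false data injection (FDI) has been studied for successively larger classes of attacks. The designs in \cite{zuo,liu} treat unbounded injections, typically with a bounded first derivative, and \cite{wang} relaxes that restriction. Zhang, Rajabinezhad, Wang, Zhao, and Zuo \cite{zhang} consider exponentially unbounded FDI (EU-FDI) on the control inputs. Their main theorem asserts that an adaptive exponential gain makes a combined voltage and current error uniformly ultimately bounded (UUB). More recently, \cite{rajabinezhad} states a UUB result under an exponential envelope for a different model, a single-bus MG with converter dynamics. For linear multi-agent systems, \cite{nematollahi} compensates actuator attacks asymptotically when their exogenous part is bounded. In these last three works the attack has a prescribed growth class, and the adaptive laws and observers are not attacked.

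Funnel control \cite{ilchmann} and prescribed performance control \cite{bechlioulis} enforce an error envelope through a feedback that is singular at the envelope; see the survey \cite{berger}. Vanishing envelopes are treated in \cite{leetrenn}, and networks of agents in \cite{leeshim}. We use this type of feedback. The difficulty is that the converters are coupled both electrically and through communication. The usual definiteness of the input gain is not available, since a weighted product of the two Laplacians can have negative eigenvalues \cite{tucci}.

For privacy, \cite{zhang} uses the vanishing output masks of Altafini \cite{altafini}, which are designed to hide initial states. Pairwise masks that sum to zero protect static \cite{gupta} and dynamic \cite{maithripala} average consensus without loss of accuracy. We adapt both ideas to a loop in which the masked signals act on the physical network.

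This paper strengthens the guarantee asserted in \cite[Theorem 1]{zhang} by means of a new protocol. The contributions are as follows.
\begin{itemize}
\item[1)] For quasi-static networks with slope-restricted loads and strongly connected digraphs, the voltage and sharing errors each obey a prescribed bound, which may tend to zero at any rate (Theorem~\ref{thm:main}). The bound holds for all locally bounded injections into all integrators, including those of the estimators. Its constant depends only on the communication graph. Sensors and links are assumed exact, and inputs unsaturated. We know of no earlier guarantee of this kind for DC MG. The proof constructs residuals whose gain is a P-matrix for every admissible network, and shows that this property suffices for funnel control.
\item[2)] For affine loads, an eavesdropper colluding with curious converters learns nothing about the initial state beyond those converters' own initial measurements. Suppose also that the remaining converters are connected. Then two load profiles from a given finite-dimensional family, with the same operating point at the curious converters, become indistinguishable as the key variance grows (Theorem~\ref{thm:privacy}).
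\item[3)] A change of protocol is necessary. On a symmetric MG, the protocol of \cite{zhang} has unbounded error under a smooth EU-FDI attack, so \cite[Theorem 1]{zhang} does not hold as stated (Theorem~\ref{thm:counter}).
\end{itemize}

Section~\ref{sec:standard} describes the model and the standard controller. Section~\ref{sec:main} formulates and solves the resilient control problem. Section~\ref{sec:cases} contains two analytical case studies, and Section~\ref{sec:conclusion} concludes.

\noindent\textit{Notations:}
The all-ones vector is $\one$, the $k$th unit vector is $e_k$, and the identity matrix is $\Id$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, while $\|\cdot\|_F$ is the Euclidean or Frobenius norm. Inequalities between vectors or matrices are entrywise. There are $N\ge2$ converters, which form the vertices of a digraph $\mathscr G$. Its weights satisfy $a_{ij}>0$ if converter $i$ receives data from $j\ne i$, and $a_{ij}=0$ otherwise. The out-degree of $j$ is $d_j^o=\sum_i a_{ij}$. The Laplacian is defined by $(\mathcal Lx)_i=\sum_j a_{ij}(x_i-x_j)$, and $\mathcal L_1$ is $\mathcal L$ without its first row and column.

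A Z-matrix has nonpositive off-diagonal entries. It is a nonsingular M-matrix if it has a nonnegative inverse. We use three standard facts \cite{berman}. A symmetric positive definite Z-matrix is a nonsingular M-matrix. An irreducible nonsingular M-matrix has a positive inverse. If $A$ is a nonsingular M-matrix and $B\ge A$ is a Z-matrix, then $B$ is a nonsingular M-matrix and $B^{-1}\le A^{-1}$. A matrix $M$ is a P-matrix if every $\eta\ne0$ has an index $k$ with $\eta_k(M\eta)_k>0$. All principal submatrices of a P-matrix are nonsingular. Hadamard's theorem \cite{ortega} states that a $C^1$ map of $\mathbb R^n$ into itself is a diffeomorphism if its Jacobian has a uniformly bounded inverse.

\section{Standard Cooperative Secondary Control}
\label{sec:standard}

Converter $i$ has terminal voltage $V_i$, output current $I_i$, and virtual resistance $R_i>0$, inversely proportional to its rated current. Let $R=\operatorname{diag}(R_i)$. As in \cite{zhang}, each converter produces its demanded voltage, so that
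\begin{equation}\label{eq:droop}
V_i=V_{n_i}+\Vr-R_iI_i,\qquad \dot V_{n_i}=u_i ,
\end{equation}
where $\Vr$ is the reference and $u_i$ is the secondary input. Define the regulation error $\varepsilon\in\mathbb R^N$ by
\begin{equation}\label{eq:error}
\begin{aligned}
\varepsilon_1&=\frac1N\sum_{j}V_j-\Vr,\\
\varepsilon_i&=R_iI_i-R_1I_1,\qquad i\ge2 .
\end{aligned}
\end{equation}
Average voltage regulation and proportional load sharing hold exactly when $\varepsilon=0$.

The standard protocol \cite{zuo,zhang} uses coupling gains $c_i>0$, pinning gains $g_i\ge0$, and estimates $\bar V_i$ of the average voltage:
\begin{align}
u_i&=c_i\Big(g_i(\Vr-\bar V_i)+\sum_ja_{ij}(R_jI_j-R_iI_i)\Big),\\
\dot{\bar V}_i&=\dot V_i+c_i\sum_ja_{ij}(\bar V_j-\bar V_i).\label{eq:observer}
\end{align}
On a bidirectional graph with equal gains, \eqref{eq:observer} relies on the conservation of $\sum_i(\bar V_i-V_i)$. A single pulse injected into \eqref{eq:observer} therefore biases the estimate permanently.

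To bound voltages and currents separately, one needs the relation between them. We use the quasi-static model
\begin{equation}\label{eq:network}
I=F(t,V),
\end{equation}
where $F$ is unknown to the converters. The usual admittance model is $F=YV$.

\begin{assumption}\label{ass:graph}
The digraph $\mathscr G$ is strongly connected. One designated converter, labeled $1$, receives $\Vr$.
\end{assumption}

For the bidirectional graphs of \cite{zhang}, this asks that the converters be connected, which \eqref{eq:observer} also needs in order to estimate the global average. Under Assumption~\ref{ass:graph}, $\mathcal L_1$ is nonsingular. We put
\[
\tau=\|\mathcal L_1^{-1}\| .
\]

\begin{assumption}\label{ass:network}
The map $F$ is $C^1$ on $[0,\infty)\times\mathbb R^N$, and $Y^-\le\partial_VF\le Y^+$ for constant matrices $Y^\pm$. Here $Y^+$ is an irreducible Z-matrix, and $Y^-+e_ke_k^\TT/R_k$ is a nonsingular M-matrix for each $k$.
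\end{assumption}

\begin{remark}\label{rem:loads}
Let $F_i=(L_eV)_i+\ell_i(t,V_i)$, where $L_e$ is the conductance Laplacian of a connected resistive network. Suppose that the load currents $\ell_i$ are $C^1$, with bounded slopes $\partial_{V_i}\ell_i\ge-\gamma_i$ and $\gamma_i\ge0$. Let $r_{\max}$ be the largest effective resistance between two converters. Then Assumption~\ref{ass:network} holds if
\begin{equation}\label{eq:cpl}
\Big(r_{\max}+\max_kR_k\Big)\sum_i\gamma_i<1 .
\end{equation}
Indeed, $(v_i-v_k)^2\le r_{\max}v^\TT L_ev$, so the Cauchy--Schwarz inequality gives $v_i^2\le(r_{\max}+R_k)(v^\TT L_ev+v_k^2/R_k)$. Hence $L_e-\operatorname{diag}(\gamma_i)+e_ke_k^\TT/R_k$ is positive definite. Resistive and constant-current loads always satisfy \eqref{eq:cpl}, as do sufficiently small constant-power loads with a low-voltage cutoff.
\end{remark}

\begin{lemma}\label{lem:network}
Given Assumption~\ref{ass:network}, the equation $V+RF(t,V)=x$ has a unique solution $V=\mathcal V(t,x)$, and $\mathcal V$ is $C^1$. Its Jacobian $\partial_x\mathcal V$ belongs to
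\[
\mathcal K=\{K:K^-\le K\le K^+\},\quad K^\mp=(\Id+RY^\pm)^{-1},
\]
and $K^->0$. Moreover, if $K\in\mathcal K$ and $x$ has both a negative entry and a nonnegative entry, then some $i$ satisfies $x_i<0$ and $(x-Kx)_i<0$.
\end{lemma}

\begin{proof}
For $Y^-\le Y\le Y^+$, the Z-matrix $R^{-1}+Y$ dominates $Y^-+e_1e_1^\TT/R_1$, so it is a nonsingular M-matrix. Since $(\Id+RY)^{-1}=(R^{-1}+Y)^{-1}R^{-1}$, we obtain $0<K^-\le(\Id+RY)^{-1}\le K^+$. Hadamard's theorem and the implicit function theorem give the claims about $\mathcal V$.

For the last claim, choose $k$ with $x_k\ge0$. Put
\[
v=(Y^-+e_ke_k^\TT/R_k)^{-1}\one>0,\qquad \xi=(\Id+RY^-)v .
\]
Then $\xi_k=R_k$, and $\xi_i=v_i+R_i$ for $i\neq k$. Thus $\xi>0$ and $K\xi\le K^+\xi=v$. Let $i$ minimize $x_i/\xi_i$, with minimum $-\theta<0$. Then $i\ne k$ and $x\ge-\theta\xi$, so $(Kx)_i\ge-\theta v_i>-\theta\xi_i=x_i$.
\end{proof}

\section{Attack-Resilient Privacy-Preserving Control}
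\label{sec:main}

This section specifies the adversaries, constructs the protocol, and proves its regulation and privacy properties.

\subsection{Problem Formulation}

Under attack, the integrator in \eqref{eq:droop} becomes
\begin{equation}\label{eq:attack}
\dot V_{n_i}=u_i+\delta_i^u .
\end{equation}

\begin{definition}[EU-FDI Attack \cite{zhang}]\label{def:eu}
An EU-FDI attack acts only on \eqref{eq:attack} and satisfies $|\delta_i^u(t)|\le e^{\kappa_it}$ for some constants $\kappa_i>0$.
\end{definition}

\begin{definition}[Attack of Arbitrary Growth]\label{def:arbitrary}
An attack of arbitrary growth adds a signal to \eqref{eq:attack} and to every differential equation of the controller. The vector $\delta$ of these signals is measurable and bounded on bounded time intervals.
\end{definition}

Definition~\ref{def:arbitrary} requires no envelope and no continuity. As in \cite{zhang}, measurements, messages, stored parameters, and the clock are not altered.

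\begin{definition}[View]\label{def:view}
Let $\mathcal C$ be a possibly empty set of curious converters, which follow the protocol but collude with an eavesdropper. Their view consists of all messages on all links for $t\ge0$, the attack $\delta$, and the signals $V_i,I_i$ and the keys of every $i\in\mathcal C$.
\end{definition}

The designer chooses a start-up time $T>0$ and two $C^1$ functions. The envelope $\rho:[0,\infty)\to(0,\infty)$ is arbitrary. The start-up profile $\chi:[0,\infty)\to[0,1]$ satisfies $\chi(0)=1$ and vanishes on $[T,\infty)$.

\noindent\textbf{Problem} (Prescribed-Performance Resilient Private Control)\textbf{.}
\textit{Using only local measurements and messages from neighbors, keep $\|\varepsilon(t)-\chi(t)\varepsilon(0)\|$ below a fixed multiple of $\rho(t)$, for all initial voltages and all attacks of arbitrary growth. At the same time, conceal the initial state and the loads from the view.}

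\subsection{Attack-Resilient Privacy-Preserving Controller Design}

Fix a public $C^1$ function $f:[0,\infty)\to\mathbb R^r$ with linearly independent components. The simplest choice is $f\equiv1$. Two converters joined by a link in either direction hold a secret key $\pi_{ij}=-\pi_{ji}\in\mathbb R^r$, and $\pi_{ij}=0$ for other pairs. All converters also hold a common secret key $\pi_0\in\mathbb R^r$. Put
\[
m_i=\sum_j\pi_{ij}^\TT f,\qquad m_0=\pi_0^\TT f ,
\]
so that $\sum_{i=1}^Nm_i=0$. These are zero-sum masks as in \cite{gupta,maithripala}.

For a signal $y$, let $(\mathcal Sy)(t)=y(t)-\chi(t)y(0)$. Shifts of this kind are a common way to start a prescribed performance controller inside its envelope. Here the shift also serves as a vanishing mask. The masked outputs are
\begin{equation}\label{eq:masks}
\phi_i=\mathcal S(V_i+m_i),\qquad \psi_i=\mathcal S(R_iI_i+m_0).
\end{equation}
Equivalently, $\phi_i=V_i+\mu_i$ and $\psi_i=R_iI_i+\nu_i$, where
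\begin{align*}
\mu_i&=m_i-\big(V_i(0)+m_i(0)\big)\chi,\\
\nu_i&=m_0-\big(R_iI_i(0)+m_0(0)\big)\chi
\end{align*}
are explicit functions of time known to converter $i$.

Converter $i$ transmits three numbers $p_i,q_i,s_i$. The first relays the reference, the second relays the loading of converter $1$, and the third collects voltage deviations. Converter $1$ sets
\begin{equation}\label{eq:root}
p_1=(1-\chi)\Vr,\qquad q_1=\psi_1,\qquad s_1=0 .
\end{equation}
For $i\ge2$, the three numbers are states with initial value zero. Define the residuals
\begin{equation}\label{eq:residuals}
\begin{aligned}
\zeta_1^u&=p_1-\phi_1-\textstyle\sum_ja_{1j}s_j,\\
\zeta_i^u&=q_i-\psi_i,\\
\zeta_i^p&=\textstyle\sum_ja_{ij}(p_j-p_i),\\
\zeta_i^q&=\textstyle\sum_ja_{ij}(q_j-q_i),\\
\zeta_i^s&=\phi_i-p_i+\textstyle\sum_ja_{ij}s_j-d_i^os_i,
\end{aligned}
\end{equation}
where $i\ge2$. With the barrier $b(z)=z/(1-|z|)$ on $(-1,1)$, the protocol under attack is
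\begin{equation}\label{eq:protocol}
\begin{aligned}
u_i&=b(\zeta_i^u/\rho)-\dot\mu_i-\dot\nu_i,&&i\ge1,\\
\dot p_i&=b(\zeta_i^p/\rho)+\delta_i^p,&&i\ge2,\\
\dot q_i&=b(\zeta_i^q/\rho)+\delta_i^q,&&i\ge2,\\
\dot s_i&=b(\zeta_i^s/\rho)+\delta_i^s,&&i\ge2 .
\end{aligned}
\end{equation}
A converter needs the weights of its own links. It needs no knowledge of $N$, the rest of the graph, the network, or the attack.

Let $\Phi=\phi+\psi=V_n+\Vr\one+\mu+\nu$. Collect $\Phi$ and the states $p_i,q_i,s_i$, $i\ge2$, in $X\in\mathbb R^n$, where $n=4N-3$. By Lemma~\ref{lem:network},
\begin{equation}\label{eq:phi}
\phi=\mathcal V(t,\Phi-\mu-\nu)+\mu,\qquad\psi=\Phi-\phi .
\end{equation}
Thus $\zeta=(\zeta^u,\zeta^p,\zeta^q,\zeta^s)$ is a $C^1$ function of $(t,X)\in[0,\infty)\times\mathbb R^n$, and $\zeta(0,0)=0$. With $b$ applied entrywise, the closed loop is
\begin{equation}\label{eq:closed}
\dot X=w+\delta,\qquad w=b\big(\zeta(t,X)/\rho\big),\qquad X(0)=0 .
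\end{equation}
Write $\partial_X\zeta=-M(K)$, where $K=\partial_x\mathcal V$. The dependence on $K$ is displayed in \eqref{eq:M} below, which defines $M(K)$ for all $K\in\mathcal K$.

Call a set of matrices \emph{column-convex} if its columns range independently over nonempty compact convex sets.

\begin{lemma}\label{lem:P}
Given Assumptions~\ref{ass:graph} and \ref{ass:network}, the set $\mathcal M=\{M(K):K\in\mathcal K\}$ is column-convex and consists of P-matrices.
\end{lemma}

\begin{proof}
In this proof $\eta=(x,p,q,s)$ denotes a variation of $X$. Put $v=Kx$ and $y=x-v$, and use the conventions $p_1=s_1=0$ and $q_1=y_1$. The entries of $M(K)\eta$, listed next to the matching entries of $\eta$, are
\begin{equation}\label{eq:M}
\begin{aligned}
x_1&:\quad v_1+\textstyle\sum_ja_{1j}s_j,\\
x_i&:\quad y_i-q_i,\\
p_i&:\quad \textstyle\sum_ja_{ij}(p_i-p_j),\\
q_i&:\quad \textstyle\sum_ja_{ij}(q_i-q_j),\\
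s_i&:\quad d_i^os_i-\textstyle\sum_ja_{ij}s_j-v_i+p_i,
\end{aligned}
\end{equation}
for $i\ge2$. The column belonging to $x_j$ is an affine function of column $j$ of $K$, and the other columns are constant. Hence $\mathcal M$ is column-convex.

Suppose that $\eta_k(M(K)\eta)_k\le0$ for all $k$. This hypothesis also holds for $-\eta$. We show that $\eta=0$.

\emph{Step 1: $p=0$, and every $q_i$ lies between $0$ and $y_1$.} Suppose that $\max_jq_j>\max\{0,q_1\}$. At a maximizer $i$, the hypothesis gives $\sum_ja_{ij}(q_i-q_j)\le0$, so all in-neighbors of $i$ are maximizers. The set of maximizers then excludes $1$ and has no entering edge, contrary to Assumption~\ref{ass:graph}. The lower bound follows by considering $-\eta$. The same argument applies to $p$, for which $p_1=0$.

\emph{Step 2: if $x\ne0$, then $x_1$ and all entries of $v$ are nonzero and have the same sign.} We may assume that $y_1\ge0$, and then $q\ge0$. Every index $i$ with $x_i<0$ satisfies $y_i\ge0$. For $i=1$ this was just assumed, and for $i\ge2$ the hypothesis gives $y_i\ge q_i$. By Lemma~\ref{lem:network}, either $x<0$ or $x\ge0$. In the first case $v<0$. In the second case $v>0$, because $K>0$, and so $x_1=y_1+v_1>0$.

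\emph{Step 3: if $v\ge0$, then $s\ge0$.} Suppose that $\mathcal J=\{i:s_i<0\}$ is nonempty, and note that $1\notin\mathcal J$. For $i\in\mathcal J$, the hypothesis and $p=0$ give $d_i^os_i-\sum_ja_{ij}s_j\ge0$. Summing over $\mathcal J$ yields
\[
\sum_{j\in\mathcal J,\ i\notin\mathcal J}a_{ij}s_j\ \ge\sum_{i\in\mathcal J,\ j\notin\mathcal J}a_{ij}s_j\ \ge0 .
\]
The left side is negative because some edge leaves $\mathcal J$, a contradiction.

If $x\neq0$, Step 2 lets us assume $x_1>0$ and $v>0$. Step 3 then gives $x_1(v_1+\sum_ja_{1j}s_j)>0$, contrary to the hypothesis. Hence $x=v=y=0$. Step 1 gives $q=0$, and Step 3 applied to $\pm\eta$ gives $s=0$.
\end{proof}

A P-matrix need not be positive definite, and it can have eigenvalues in the left half-plane. The next lemma therefore uses a piecewise linear barrier in place of a quadratic Lyapunov function. Assigning a positive linear functional to each face is an idea from oblique reflection with completely-S matrices \cite{bernard}. Singular oblique repulsion in a quadrant is studied in \cite{lepingle}.

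\begin{lemma}\label{lem:barrier}
Let $\mathcal M$ be a column-convex set of $n\times n$ P-matrices. There is a constant $c_0$, depending only on $\mathcal M$, with the following property. Let $\zeta$ be absolutely continuous on $[0,t_1]$, with $\zeta(0)=0$ and $\|\zeta\|<\rho$, and let $w=b(\zeta/\rho)$. Suppose that, almost everywhere,
\[
\dot\zeta=-M(t)w+d,\quad M(t)\in\mathcal M,\quad\|d\|+|\dot\rho|\le\bar d ,
\]
where $\bar d$ is a constant. Then $\|w\|\le c_0(1+\bar d)$ on $[0,t_1]$.
\end{lemma}

\begin{proof}
\emph{Step 1: one functional for each face.} Let $\omega\in\{-1,0,1\}^n$ be nonzero, with support $\mathcal J$ of size $|\omega|$. Consider the convex hull of the vectors $(\omega_kM_{kj}\omega_j)_{k\in\mathcal J}$, over $j\in\mathcal J$ and $M\in\mathcal M$. It is compact. By column-convexity, each of its points has the form $(\omega_k(M\eta)_k)_{k\in\mathcal J}$ for a single $M\in\mathcal M$, where $\eta\ne0$ is supported in $\mathcal J$ and $\omega_j\eta_j\ge0$ for all $j$. Since $M$ is a P-matrix, this point has a positive entry.

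The hull is therefore disjoint from the closed nonpositive orthant. Strict separation gives a nonnegative linear functional that is positive on the hull. After a small perturbation and normalization, its coefficients $\lambda_k^\omega$, $k\in\mathcal J$, are positive and sum to one. There are finitely many $\omega$, so some $a_*\in(0,1]$ satisfies
\begin{equation}\label{eq:certificate}
\lambda_j^\omega\ge a_*,\qquad\sum_{k\in\mathcal J}\lambda_k^\omega\omega_kM_{kj}\omega_j\ge a_*
\end{equation}
for all $\omega$, all $j\in\mathcal J$, and all $M\in\mathcal M$.

\emph{Step 2: the barrier.} Let $A\ge1$ bound the absolute values of all entries of matrices in $\mathcal M$. Put
\[
\theta=\frac{a_*}{4nA},\qquad h_0=\frac{a_*}{4(1+\bar d)},\qquad z=\frac\zeta\rho ,
\]
and define the positive, absolutely continuous functions
\[
h_\omega=\sum_{k\in\mathcal J}\lambda_k^\omega(1-\omega_kz_k),\qquad H=\min_\omega\theta^{|\omega|-n}h_\omega .
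\]
Note that $H(0)=1>h_0$.

Consider a time at which $H\le h_0$. Let $\omega$ attain the minimum and write $h=h_\omega$, so that $h\le h_0$. For $k\in\mathcal J$, we have $1-\omega_kz_k\le h/a_*\le1/2$, and hence $\omega_kw_k>0$. At least one $k\in\mathcal J$ has $1-\omega_kz_k\le h$. Therefore
\begin{equation}\label{eq:active}
\sum_{k\in\mathcal J}\omega_kw_k\ge\frac1{2h}.
\end{equation}

For $j\notin\mathcal J$, extend $\omega$ to $\omega'$ by a sign $\omega_j'=\pm1$ with $\omega_j'z_j=|z_j|$. Minimality gives $h_{\omega'}\ge h/\theta>h/a_*$. But $h_{\omega'}$ is a weighted average of $1-|z_j|$ and of numbers not exceeding $h/a_*$. It follows that $1-|z_j|\ge h/\theta$, and so
\begin{equation}\label{eq:inactive}
|w_j|\le\theta/h,\qquad j\notin\mathcal J .
\end{equation}

\emph{Step 3: invariance.} We have $\rho\dot z=-Mw+d-\dot\rho z$. By \eqref{eq:certificate}--\eqref{eq:inactive}, at almost every time with $H\le h_0$, a minimizing $\omega$ satisfies
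\[
\rho\dot h_\omega\ge\frac{a_*}{2h}-\frac{nA\theta}{h}-\bar d=\frac{a_*}{4h}-\bar d\ge1 .
\]
At almost every time, $\dot H$ equals the derivative of each function attaining the minimum. Thus $\dot H>0$ almost everywhere on $\{H\le h_0\}$, and consequently $H\ge h_0$ on $[0,t_1]$. Taking $|\omega|=1$ gives $1-|z_k|\ge\theta^{n-1}h_0$ for all $k$. The claim follows with $c_0=4\theta^{1-n}/a_*$.
\end{proof}

\subsection{Main Results}

The first theorem gives the regulation guarantee. To state the bound on the effort, collect the rates of change of the loads, masks, and design functions in
\[
\varpi(t)=\|\partial_tF(t,V(t))\|+\|\dot\mu\|+\|\dot\nu\|+|\dot p_1|+|\dot\rho| .
\]

\begin{theorem}\label{thm:main}
Given Assumptions~\ref{ass:graph} and \ref{ass:network}, apply the protocol \eqref{eq:masks}--\eqref{eq:protocol}. For all initial voltages, all keys, and every attack in Definition~\ref{def:arbitrary}, the closed loop has a unique solution on $[0,\infty)$, and the following statements hold.
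\begin{itemize}
\item[(i)] For all $t\ge0$,
\begin{equation}\label{eq:bound}
\|\varepsilon(t)-\chi(t)\varepsilon(0)\|\le(1+\tau)\rho(t).
\end{equation}
In particular, $\|\varepsilon(t)\|\le(1+\tau)\rho(t)$ for $t\ge T$.
\item[(ii)] At each time, \eqref{eq:network} has exactly one operating point $(V^\circ(t),I^\circ(t))$ with $\varepsilon=0$. Every pair $(V,I)$ satisfying \eqref{eq:network} obeys
\[
\|V-V^\circ(t)\|+\|I-I^\circ(t)\|\le c\|\varepsilon\| .
\]
\item[(iii)] For all $t\ge0$,
\[
\|u(t)\|+\|w(t)\|\le c\Big(1+\sup_{[0,t]}\big(\|\delta\|+\varpi\big)\Big).
\]
\end{itemize}
The constant $c$ depends only on $\mathscr G$, $R$, and $Y^\pm$.
\end{theorem}

\begin{proof}
\emph{Existence.} By Lemma~\ref{lem:P}, $\mathcal M$ is a compact convex set of nonsingular matrices. Let $c_1=\max_{M\in\mathcal M}\|M^{-1}\|$. The average of $-\partial_X\zeta$ along any segment lies in $\mathcal M$, so
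\begin{equation}\label{eq:inverse}
\|X-X'\|\le c_1\|\zeta(t,X)-\zeta(t,X')\| .
\end{equation}

The set $\Omega=\{(t,X):\|\zeta(t,X)\|<\rho(t)\}$ is relatively open and contains $(0,0)$. On $\Omega$, the right side of \eqref{eq:closed} is locally Lipschitz in $X$, measurable in $t$, and locally bounded. Hence there is a unique maximal Carath\'eodory solution, defined on some $[0,t^*)$. Along it,
\begin{equation}\label{eq:zetadot}
\dot\zeta=-Mw+d,\qquad d=\partial_t\zeta-M\delta,\qquad M\in\mathcal M .
\end{equation}

Suppose that $t^*<\infty$. By \eqref{eq:inverse}, $\|X(t)\|\le c_1(\rho(t)+\|\zeta(t,0)\|)$, so $X$ is bounded on $[0,t^*)$. Since $\partial_t\zeta$ is continuous on $[0,\infty)\times\mathbb R^n$, the signal $d$ is bounded as well. Lemma~\ref{lem:barrier} then bounds $w$ on $[0,t^*)$, so $\|\zeta\|/\rho$ stays away from $1$. The solution remains in a compact subset of $\Omega$, which contradicts maximality. Thus $t^*=\infty$.

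\emph{Part (i).} From \eqref{eq:residuals}, we have $\zeta^p=-\mathcal L_1(p_i-p_1)_{i\ge2}$ and $\zeta^q=-\mathcal L_1(q_i-q_1)_{i\ge2}$. Hence $|p_i-p_1|\le\tau\|\zeta\|$ and $|q_i-q_1|\le\tau\|\zeta\|$. For $i\ge2$, the common mask cancels, and
\begin{equation}\label{eq:share}
\mathcal S\varepsilon_i=\psi_i-\psi_1=-\zeta_i^u+(q_i-q_1).
\end{equation}
The terms in $s$ cancel from $\sum_{i\ge2}\zeta_i^s-\zeta_1^u$, which therefore equals $\sum_i(\phi_i-p_i)$. Using $\sum_{i=1}^Nm_i=0$, we obtain
\begin{equation}\label{eq:volt}
\begin{aligned}
N\mathcal S\varepsilon_1&=\sum_i(\phi_i-p_1)\\
&=\sum_{i\ge2}\zeta_i^s-\zeta_1^u+\sum_i(p_i-p_1).
\end{aligned}
\end{equation}
Thus $\|\mathcal S\varepsilon\|\le(1+\tau)\|\zeta\|\le(1+\tau)\rho$, which is \eqref{eq:bound}.

\emph{Part (ii).} Fix $t$. Let $\zeta^\circ(X)$ be the residual map with $\mu=\nu=0$ and $p_1=\Vr$. Its Jacobian again lies in $-\mathcal M$. It therefore satisfies \eqref{eq:inverse} and, by Hadamard's theorem, has a zero $X^\circ$. For this map, \eqref{eq:share} and \eqref{eq:volt} hold with $\varepsilon$ in place of $\mathcal S\varepsilon$. Hence $X^\circ$ gives an operating point with $\varepsilon=0$.

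Given any pair $(V,I)$ satisfying \eqref{eq:network}, put $\Phi=V+RI$, $p_i=\Vr$, and $q_i=R_1I_1$. Choose $s$ so that all residuals $\zeta_i^s$ vanish. This is possible because the coefficient matrix is, up to sign, a principal submatrix of a P-matrix. The remaining entries of $\zeta^\circ(X)$ are $\zeta^u_1=-N\varepsilon_1$, $\zeta_i^u=-\varepsilon_i$, and zeros. So $\|X-X^\circ\|\le c_1N\|\varepsilon\|$. By Lemma~\ref{lem:network}, $V$ and $RI=\Phi-V$ are uniformly Lipschitz functions of $\Phi$. This proves the estimate, and with it uniqueness.

\emph{Part (iii).} Differentiating \eqref{eq:phi} at fixed $X$ gives
\[
\partial_t\phi=\dot\mu-K(R\,\partial_tF+\dot\mu+\dot\nu),\qquad\partial_t\psi=-\partial_t\phi .
\]
Hence, in \eqref{eq:zetadot}, $\|d\|+|\dot\rho|\le c_2(\|\delta\|+\varpi)$, where $c_2$ depends only on $\mathscr G$, $R$, and $Y^\pm$. Lemma~\ref{lem:barrier} on $[0,t]$ bounds $w$, and $\|u\|\le\|w\|+\varpi$.
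\end{proof}

\begin{remark}\label{rem:compare}
The error in \cite{zhang} is the sum $\bar V_i+R_iI_i$ minus its steady-state value. With the true average in place of $\bar V_i$, this is $\varepsilon_1+R_i(I_i-I_i^\circ)$. Theorem~\ref{thm:main} bounds the two terms separately. With $\rho(t)=\rho_0e^{-\gamma t}$, both tend to zero at any chosen rate $\gamma$, even while the loads vary. If the loads and $f$ are constant, (iii) shows that an attack of size $O(e^{\kappa t})$ is met by an input of size $O(e^{\kappa t})$, whatever $\gamma$ is.
\end{remark}

\begin{remark}\label{rem:necessary}
Neither the order of the effort nor the unbounded feedback can be avoided. For constant loads, (ii) shows that a bound on $\varepsilon$ bounds $V_n$, and hence $\int_0^t(u+\delta^u)$, under any controller. The attack $\delta_i^u=e^{\kappa t}$ then forces $\limsup_{t\to\infty} e^{-\kappa t}|u_i|\ge1$. Likewise, if $u$ is uniformly bounded on $[0,1]$ while $\varepsilon$ respects a given bound, then a large constant attack violates that bound.
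\end{remark}

The second theorem concerns affine networks $I=YV+J(t)$, which describe resistive loads together with time-varying current loads. A \emph{scenario} is a pair $(J,V(0))$. Primes refer to a second scenario.

\begin{theorem}\label{thm:privacy}
Given Assumptions~\ref{ass:graph} and \ref{ass:network}, consider two scenarios for an affine network, with the same $Y$ and the same attack signal. Suppose that they give the same $V_i(0)$ and $I_i(0)$ for each $i\in\mathcal C$.
\begin{itemize}
\item[(a)] If $J'=J$, then the two views coincide for every value of the keys, including zero.
\item[(b)] Suppose that $J'-J=Ef$ for a constant matrix $E$, and that the two operating points agree on $\mathcal C$ at all times. Suppose that at least two converters lie outside $\mathcal C$, and that the undirected, unweighted graph they induce has algebraic connectivity $\lambda_2>0$. Then there are constants $D\in\mathbb R^{N\times r}$ and $g\in\mathbb R^r$ with
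\[
V^{\circ\prime}-V^\circ=Df,\qquad R(I^{\circ\prime}-I^\circ)=\one g^\TT f .
\]
If $\pi_0$ and the keys of the linked pairs have independent $\mathcal N(0,\sigma^2)$ entries, then the total variation distance between the two views is at most
\begin{equation}\label{eq:tv}
\frac1{2\sigma}\Big(\frac{\|D\|_F^2}{\lambda_2}+\|g\|_F^2\Big)^{1/2}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We first identify $D$ and $g$ in case (b). The error $\varepsilon$ is affine in $(V,J)$, and its linear part in $V$ is invertible by Theorem~\ref{thm:main}(ii). Hence $V^{\circ\prime}-V^\circ=Df$ for a constant $D$. Both operating points have $\varepsilon=0$, and the components of $f$ are independent. It follows that
\[
\one^\TT D=0,\qquad R(YD+E)=\one g^\TT
\]
for some $g$. The rows of $D$ indexed by $\mathcal C$ vanish, and $g=0$ if $\mathcal C\ne\emptyset$.

Let $B$ be an incidence matrix of the graph outside $\mathcal C$, padded with zero rows on $\mathcal C$. Its range contains the columns of $D$, and its smallest positive singular value is $\sqrt{\lambda_2}$. Thus $BQ=D$ for some $Q$ with $\|Q\|_F^2\le\|D\|_F^2/\lambda_2$. Given keys $\pi$, define $\pi'$ by subtracting the rows of $Q$ from the keys on the corresponding edges, and $g$ from $\pi_0$. Then, with $m=(m_1,\dots,m_N)^\TT$,
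\[
m'=m-Df,\qquad m_0'=m_0-g^\TT f ,
\]
and no key held by a member of $\mathcal C$ changes. In case (a), take $E$, $D$, $g$, and $Q$ to be zero.

Let $V,I,X$ be the solution of the first scenario with keys $\pi$. Put $v=V'(0)-V(0)-Df(0)$, and define
\[
V'=V+\chi v+Df,\qquad I'=YV'+J' .
\]
The trajectory $V'$ has the required initial value, and
\begin{align*}
V'+m'&=V+m+\chi v,\\
RI'+m_0'\one&=RI+m_0\one+\chi RYv .
\end{align*}
Since $\mathcal S\chi=0$, we get $\phi'=\phi$ and $\psi'=\psi$. The same $X$ therefore has the same residuals in both scenarios, and it solves \eqref{eq:closed} for the second scenario with keys $\pi'$. By uniqueness, all messages coincide.

For $i\in\mathcal C$, equality of the initial measurements gives $v_i=0$ and $(Yv)_i=0$. Hence $V_i'=V_i$ and $I_i'=I_i$ at all times. The first view with keys $\pi$ thus equals the second view with keys $\pi'$, which proves (a).

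In (b), the two views are consequently images, under one map, of two Gaussian vectors with covariance $\sigma^2\Id$ whose means differ by $(Q,g)$. This map is measurable, by continuous dependence of solutions on parameters. The Kullback--Leibler divergence between the Gaussians is $(\|Q\|_F^2+\|g\|_F^2)/(2\sigma^2)$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives \eqref{eq:tv}.
\end{proof}

\begin{remark}
The bound \eqref{eq:bound} does not involve the keys, so \eqref{eq:tv} can be made arbitrarily small without changing it. For an eavesdropper acting alone, $\mathcal C=\emptyset$ and all conditions involving $\mathcal C$ hold automatically. The condition on operating points cannot be dropped. If two constant loads give different operating points at a member of $\mathcal C$, then that member distinguishes them under any protocol with $\varepsilon\to0$, by Theorem~\ref{thm:main}(ii).
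\end{remark}

\section{Analytical Case Studies}
\label{sec:cases}

\subsection{Voltage Regulation and Current Sharing}

Take the parameters $R=\operatorname{diag}(2,4,4,2)\,\Omega$ and $\Vr=48$~V of \cite{zhang}. Join the four terminals by any connected network of $0.1\,\Omega$ lines, so that $r_{\max}\le0.3\,\Omega$. Allow any resistive and constant-current loads at the terminals, together with constant-power loads of at most $360$~W in total. Model the latter by $P_i/V_i$ above $40$~V and by its tangent line below $40$~V. Then $\sum_i\gamma_i\le0.225$, and \eqref{eq:cpl} holds because $4.3\times0.225<1$.

On a bidirectional communication ring with unit weights, $\mathcal L_1^{-1}\ge0$ and $\mathcal L_1^{-1}\one=(3/2,2,3/2)^\TT$, so $\tau=2$. Choose $T=1$ and $\rho(t)=0.01e^{-t}$. For $t\ge1$, the average voltage is then within $0.03e^{-t}$~V of $48$~V, and $|R_iI_i-R_1I_1|\le0.03e^{-t}$~V. This holds for all initial voltages and all locally bounded injections into the thirteen integrators.

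\subsection{Resilient Controller in \cite{zhang}}

The protocol of \cite{zhang} combines \eqref{eq:observer} with the mask
\[
\tilde\phi_i=(1+\lambda e^{-\theta't})(\bar V_i+\gamma e^{-\theta t})
\]
and a mask $\tilde\psi_i$ of the same form for $I_i$. With parameters common to all converters, it reads
\begin{equation}\label{eq:old}
\begin{aligned}
\tilde\zeta_i&=c_i\Big(g_i(\Vr-\tilde\phi_i)-\big(\mathcal L(\tilde\phi+R\tilde\psi)\big)_i\Big),\\
u_i&=e^{\xi_i}\tilde\zeta_i,\\
\dot\xi_i&=\alpha|\tilde\zeta_i|-\beta(\xi_i-\hat\xi_i),\qquad\dot{\hat\xi}_i=\beta'(\xi_i-\hat\xi_i).
\end{aligned}
\end{equation}
Here $\alpha,\beta,\beta',\theta,\theta'>0$, and $\lambda>-1$ so that the mask is increasing. The analysis in \cite{zhang} needs the gain $e^{\xi_i}$ to keep pace with $e^{\kappa_it}$. However, the gain stays bounded while the attacker is silent, whereas the permitted attack amplitude keeps growing.

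\begin{theorem}\label{thm:counter}
Consider identical converters, each with a local load resistance $R_L$, on any resistive network and any communication graph. Apply \eqref{eq:observer} and \eqref{eq:old} with identical parameters and initial values, with $g_i>0$ and $\bar V_i(0)=V_i(0)$. For every $\kappa>0$, there is a smooth attack with $|\delta_i^u(t)|\le e^{\kappa t}$ for which
\[
\limsup_{t\to\infty}e^{-\kappa t/2}\big(V_i(t)-\Vr\big)=\infty .
\]
In particular, $\bar V_i+R_iI_i$ is unbounded, and the regulation error of \cite{zhang} is not UUB.
\end{theorem}

\begin{proof}
Apply the same attack $\delta$ to every converter. By uniqueness, all converters have the same trajectory, so we omit the index. No current flows in the lines, $I=V/R_L$, and $\bar V=V$. Hence $\dot V=k(u+\delta)$ with $k=R_L/(R_L+R_1)<1$.

Put $z=V-\Vr-y$, where
\[
y(t)=\frac{\Vr}{1+\lambda e^{-\theta't}}-\Vr-\gamma e^{-\theta t}.
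\]
Both $y$ and $\dot y$ decay exponentially. We have $\tilde\zeta=-\ell z$, where $\ell=c_1g_1(1+\lambda e^{-\theta't})$, with $c_1,g_1$ the common gains in \eqref{eq:old}. The function $\ell$ lies between positive constants $\ell_-$ and $\ell_+$, and
\begin{equation}\label{eq:z}
\dot z=-k\ell e^{\xi}z+k\delta-\dot y .
\end{equation}
By \eqref{eq:old}, $\min\{\xi,\hat\xi\}$ is nondecreasing, and almost everywhere
\begin{equation}\label{eq:gain}
\frac{\mathrm d}{\mathrm dt}\max\{\xi,\hat\xi\}\le\alpha\ell_+|z| .
\end{equation}
The damping coefficient in \eqref{eq:z} is therefore bounded below by a positive constant, and solutions exist for all time.

We construct $\delta$ as a sequence of pulses. Suppose that $j-1$ pulses have been placed. With no further attack, $z$ decays exponentially by \eqref{eq:z}. Then \eqref{eq:gain} gives a constant $\Xi_j$ with $\xi,\hat\xi\le\Xi_j$ at all times.

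Choose $T_j$ at least one time unit after the previous pulse, and so large that
\[
\Delta_j:=je^{-\kappa T_j/2}\le1,\qquad|z(T_j)|+\int_{T_j}^\infty|\dot y|\le1 .
\]
Add a smooth pulse supported in $(T_j,T_j+\Delta_j)$, with values in $[0,e^{\kappa T_j}]$ and integral at least $e^{\kappa T_j}\Delta_j/2$. During this pulse $|z|\le1+e^{\kappa T_j}\Delta_j$, so \eqref{eq:gain} gives
\[
\xi\le\Xi_j+\alpha\ell_+(1+j^2).
\]
The damping coefficient is thus at most a constant $A_j$ that does not depend on $T_j$. At $t_j=T_j+\Delta_j$, variation of constants in \eqref{eq:z} yields
\[
z(t_j)\ge\frac{kj}2e^{-A_j\Delta_j}e^{\kappa T_j/2}-1 .
\]
As $T_j\to\infty$, both $\Delta_j$ and $y(t_j)$ tend to zero. For $T_j$ large enough, we therefore have $V(t_j)-\Vr\ge(kj/4)e^{\kappa t_j/2}$.

Later pulses do not change this value. The resulting attack is smooth and satisfies $0\le\delta\le e^{\kappa t}$. Finally, $\bar V+R_1I=V/k$, which proves the last assertion.
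\end{proof}

If the network is connected and the graph is strongly connected, this MG satisfies Assumptions~\ref{ass:graph} and \ref{ass:network}. Under the same attack, protocol \eqref{eq:protocol} then keeps $\|\varepsilon\|\le(1+\tau)\rho$ for $t\ge T$. Theorem~\ref{thm:counter} does not conflict with the experiments of \cite{zhang}, whose attacks grow steadily over a finite time window.

\section{Conclusion}
\label{sec:conclusion}

For quasi-static DC MG with slope-restricted loads and strongly connected communication, a distributed protocol enforces prescribed voltage and sharing bounds under locally bounded attacks of arbitrary growth on all secondary integrators. Its effort is at most affine in the running maximum of the attack. For affine loads, it also protects initial states and load profiles in the sense of Theorem~\ref{thm:privacy}.

The results are theoretical. They assume a fixed graph with one designated converter, a common clock, $C^1$ load variations, exact continuous-time sensing and communication, and unsaturated inputs. Line and converter dynamics, delays, and attacks on sensors or links are not covered and remain for further work.

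\end{document}
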